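# A two-point inequality for the Bayesian sieve method in piece-wise smooth regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of posterior contraction for piece-wise smooth regression with a uniform design and Gaussian noise of known variance. One inequality, obtained from Jensen's inequality and a Gaussian integral, replaces both the tests and the high-probability bound on the marginal likelihood in the usual argument. Under standard approximation and prior conditions, a Lipschitz sieve of regularity $\beta$ gives the rate $n^{-\beta/(2\beta+1)}$ up to a log-factor. If the pieces also satisfy an equicontinuity condition, and the prior imposes a positive minimal jump size which the true jumps exceed, then the number of change-points is posterior consistent and their locations contract at the square of this rate.

*MSC:* 62G08, 62G20

*Keywords:* Change-point; Sieve prior; Posterior contraction rate; Posterior consistency; Jensen's inequality

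## 1. Introduction

Consider the observations

$$y_i=s_0(t_i)+\sigma\xi_i,\qquad s_0(t)=\sum_{j=0}^{p_0}g_j^0(t)\,\mathbf 1(\tau_j^0<t\le\tau_{j+1}^0),\qquad i=1,\dots,n, \tag{1}$$

where $t_i=i/(n+1)$, the $\xi_i$ are independent $N(0,1)$, and $\sigma>0$ is known. The unknowns are $p_0$, the points $0=\tau_0^0<\dots<\tau_{p_0+1}^0=1$ and the pieces $g_j^0$. Lian (2010) studied the posterior for constant pieces. For smooth pieces, Yi and Wang (2017) constructed a sieve prior and obtained contraction rates for $s_0$ and the change-point locations, together with consistency for $p_0$.

Write $\mathcal D_n$ for the data, $P_0$ for expectation under (1), $\|s\|_n^2=n^{-1}\sum_i s(t_i)^2$, and $N(\varepsilon,F,\|\cdot\|)$ for the covering number of $F$. Yi and Wang follow the test approach of Ghosal et al. (2000) and Ghosal and van der Vaart (2007). Besides suitable tests, it requires sets $F_n$ such that, with $B_n=\{s:\|s-s_0\|_n\le\sqrt2\sigma\bar\varepsilon_n\}$,

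- **(a)** $-\log\Pi(B_n)\lesssim n\bar\varepsilon_n^2$;
- **(b)** $\Pi(F_n^c)=o\big(e^{-2n\bar\varepsilon_n^2}\,\Pi(B_n)\big)$;
- **(c)** $\log N(\varepsilon_n,F_n,\|\cdot\|_n)\lesssim n\varepsilon_n^2$.

Here (b) is written in the precise form of Lemma 1 of Ghosal and van der Vaart (2007). One constructs local tests, merges them over a net, bounds the denominator of the posterior on an event of high probability, and splits the posterior according to the test and that event. Jeong (2025) gives a compact Gaussian version, which also allows unknown variance. Walker et al. (2007) replace tests by square roots of integrated likelihoods over the cells of a cover, but still treat the denominator separately. Fractional posteriors need only a prior mass condition (Bhattacharya et al., 2019), but that argument does not apply to the ordinary posterior.

Our proof treats the numerator and denominator together. Let $f_s$ be the density of $y/\sigma$ under $s$, and put

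$$m=\int f_u\,d\Pi(u),\qquad d(s,u)=\frac{\sqrt n}{\sigma}\|s-u\|_n,\qquad V(s,r)=\Pi\{u:d(s,u)\le r\}.$$

We show that for any prior, any two functions $a,b$ and any $r>0$,

$$K(a,b):=\int\frac{f_af_b}{m}\ \le\ \frac{\exp\{r^2+r\,d(a,b)/2-d(a,b)^2/8\}}{\sqrt{V(a,r)V(b,r)}}. \tag{2}$$

Since $K(s_0,\cdot)$ is the expected posterior density with respect to the prior, contraction follows by integration. No test, exceptional event or tail bound for the noise is needed. Counting enters only to show that the points with very small $V(s,r)$ have little prior mass.

The kernel $K$ is that of Eaton's (1992) symmetric Markov chain. The Jensen lower bound on $m$ is standard; see Castillo and van der Vaart (2012, Section 5) for the Gaussian form. Our step is to apply it at both $a$ and $b$ and take the geometric mean. We have not found (2) in the literature. Discarding sets of small prior mass is classical (Barron et al., 1999), our parameter count follows Shen and Ghosal (2015), and passing from contraction of the function to its change-points is in the spirit of Lian (2010).

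**Scope.** Only the opening of Yi and Wang (2017), through their Theorem 2.1 and the definition of a sieve, was available to us. Assumptions (A1)–(A5) below are therefore our own formulation, and we cannot certify that theirs imply ours. For the regression function, Theorem 3.1 recovers every rate obtainable from (a)–(c), whatever the prior. For the change-points we use equicontinuity and, to exclude overestimation of $p_0$, a minimal jump size. The last condition cannot simply be dropped (Proposition 4.1).

Section 2 gives the entropy bound and the assumptions, Section 3 the main results, and Section 4 their limitations. The proofs are in Section 5.

## 2. Metric entropy and model assumptions

Fix $\delta\in(0,1)$ and a set $\mathcal S$ of continuous functions on $[0,1]$. Let $\mathcal S(\delta)$ consist of the functions

$$s=\sum_{j=0}^p g_j\mathbf 1_{(\tau_j,\tau_{j+1}]},\qquad g_j\in\mathcal S,\quad \tau_0=0,\quad\tau_{p+1}=1,\quad \tau_{j+1}-\tau_j\ge\delta .$$

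Thus $p+1\le1/\delta$. The *change-points* are $\tau_1,\dots,\tau_p$, and the *jump* at $\tau_j$ is $|g_j(\tau_j)-g_{j-1}(\tau_j)|$. We assume that $s_0\in\mathcal S(\delta)$, with all gaps strictly larger than $\delta$.

**Theorem 2.1.** *There is $C=C(\mathcal S,\delta)$ such that, for $0<\varepsilon\le1$,*

$$\log N(\varepsilon,\mathcal S(\delta),\|\cdot\|_2)\le\frac1\delta\log N\Big(\frac{\delta\varepsilon}2,\mathcal S,\|\cdot\|_2\Big)+\frac2\delta\log\frac1\varepsilon+C .$$

This is Yi and Wang's Theorem 2.1 with the first coefficient halved. They state it for all $\varepsilon>0$, but an upper limit is necessary: for bounded $\mathcal S$ the right side tends to $-\infty$ as $\varepsilon\to\infty$. Our posterior results do not depend on this theorem.

A *sieve* is a sequence of families $\{s_k(\cdot;\theta):\theta\in\Theta_k\}\subset\mathcal S$, $k\ge1$, with $\Theta_k\subset\mathbb R^{q_k}$ Borel. It need not be linear or nested. We write $|\theta|$ for the maximum norm.

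Define $\Pi^*$ as follows. First draw $(p,\tau)$ with gaps at least $\delta$. Next draw levels $k_0,\dots,k_p$, each with law $\lambda$, either independent or all equal. Finally draw independent $\theta_j\sim G_{k_j}$ on $\Theta_{k_j}$ and put $g_j=s_{k_j}(\cdot;\theta_j)$. For $\kappa\ge0$, the *sieve prior* is

$$\Pi=\Pi^*(\,\cdot\mid W_\kappa),\qquad W_\kappa=\{\text{all jumps are at least }\kappa\}.$$

The choice $\kappa=0$ gives the unrestricted prior.

For $\beta>0$ and $\gamma\in[0,1]$, the rates for this prior will be

$$\bar\varepsilon_n=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)},\qquad \varepsilon_n=\bar\varepsilon_n(\log n)^{(1-\gamma)/2}. \tag{3}$$

Put $\bar k_n=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and $x_n=n\bar\varepsilon_n^2\asymp\bar k_n\log n$. Below, $c,C,\alpha$ are positive constants.

- **(A1)** $q_k\le Ck$ and $\|s_k(\cdot;\theta)-s_k(\cdot;\theta')\|_\infty\le C(k+|\theta|+|\theta'|)^C|\theta-\theta'|$.
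- **(A2)** There are $\theta^0_{j,n}\in\Theta_{\bar k_n}$, bounded by a power of $n$, such that $e_{j,n}=s_{\bar k_n}(\cdot;\theta_{j,n}^0)-g_j^0$ satisfies $\|e_{j,n}\|_n\lesssim\bar k_n^{-\beta}$. If $\kappa>0$, we also require that $\|e_{j,n}\|_\infty\to0$ and that all true jumps exceed $\kappa$.
- **(A3)** $\Pi^*(p=p_0)>0$, and given $p=p_0$ the change-points have a density bounded away from zero near the true ones. Moreover, $\lambda(k)\ge e^{-Ck\log(k+1)}$, and $\lambda([x,\infty))\le Ce^{-cx(\log x)^\gamma}$ for $x\ge2$.
- **(A4)** $G_k(|\theta|>x)\le Cke^{-cx^\alpha}$, and for each fixed $D>0$,
$$-\log G_{\bar k_n}(|\theta-\theta_{j,n}^0|\le n^{-D})\lesssim\bar k_n\log n.$$

Apart from the clauses on change-points, these conditions are modelled on Arbel et al. (2013) and Shen and Ghosal (2015). They allow geometric levels ($\gamma=0$) and shifted Poisson levels ($\gamma=1$). Independent standard Gaussian or Laplace coefficients satisfy (A4) when the $\theta_{j,n}^0$ are bounded. None of these choices depends on $\beta$.

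Yi and Wang define regularity through the $L_2$ error. If $\mathcal S$ is bounded in a Hölder norm of order at least $1/2$, then $\|e_{j,n}\|_2\lesssim\bar k_n^{-\beta}$ implies both error conditions in (A2). Indeed, comparison with a step function gives $\|e_{j,n}\|_n\lesssim\|e_{j,n}\|_2+n^{-1/2}$, and equicontinuity turns $L_2$ convergence into uniform convergence.

The last assumption is used only for the change-points.

- **(A5)** For each fixed $A>0$,
$$\sup\big\{|s_k(t;\theta)-s_k(t';\theta)|:\ k\le Ax_n,\ |\theta|^\alpha\le Ax_n,\ |t-t'|\le A\varepsilon_n^2\big\}\to0 .$$

This holds for every $\beta$ when $\mathcal S$ is equicontinuous, for example a Hölder ball. It also holds if $s_k(\cdot;\theta)$ has Lipschitz constant $O(k^\nu(1+|\theta|))$, where $\nu\ge0$ and $\nu+1/\alpha<2\beta$, because then $x_n^{\nu+1/\alpha}\varepsilon_n^2\to0$.

## 3. Main results

The first theorem concerns arbitrary priors and rates. We allow total mass less than one, since normalization does not affect Bayes' formula.

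**Theorem 3.1.** *In model (1), let $\Pi$ be a prior of total mass at most one, possibly depending on $n$. Suppose that (a)–(c) hold for measurable sets $F_n$ and positive sequences $\varepsilon_n,\bar\varepsilon_n$ with $n\bar\varepsilon_n^2\to\infty$. Then $P_0\Pi(F_n^c\mid\mathcal D_n)\to0$ and, for some constant $M$,*

$$P_0\Pi\big(\|s-s_0\|_n>M\max\{\varepsilon_n,\bar\varepsilon_n\}\mid\mathcal D_n\big)\to0 .$$

In the next two theorems, $\Pi$ is the sieve prior and $\varepsilon_n$ is given by (3).

**Theorem 3.2.** *Let $\kappa\ge0$ and assume (A1)–(A4). For some constant $M$,*

$$P_0\Pi(\|s-s_0\|_n>M\varepsilon_n\mid\mathcal D_n)\to0 .$$

**Theorem 3.3.** *Assume (A1)–(A5) and that all true jumps exceed $\kappa\ge0$. There is a constant $M'$ such that:*

*(i) $P_0\Pi\big(p\ge p_0\text{ and each true change-point is within }M'\varepsilon_n^2\text{ of a change-point of }s\mid\mathcal D_n\big)\to1$;*

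*(ii) if $\kappa>0$, then $P_0\Pi\big(p=p_0\text{ and }\max_j|\tau_j-\tau_j^0|\le M'\varepsilon_n^2\mid\mathcal D_n\big)\to1$.*

In particular, the conclusions hold with any $M_n\to\infty$ in place of $M$ or $M'$.

## 4. Discussion

Inequality (2) uses the Gaussian likelihood with known variance, so it does not replace the test approach in general models. It uses nothing about the design or the structure of the prior. We do not claim that the log-factor in (3) or the location rate $\varepsilon_n^2$ is sharp.

An unrestricted prior may spend a change-point on improving the approximation of a continuous function. This explains the condition $\kappa>0$ in Theorem 3.3(ii).

**Proposition 4.1.** *There is an example satisfying (A1)–(A5), with $\kappa=0$ and $p_0=0$, in which $P_0\Pi(p=p_0\mid\mathcal D_n)\to0$.*

When $\mathcal S$ is a Hölder ball, a lower bound on the true jumps need not be known: one may take $\kappa=1/\log n$ (Remark 5.2).

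## 5. Proofs

### 5.1. The two-point inequality

**Lemma 5.1.** *Inequality (2) holds for every finite measure $\Pi$ with $V(a,r)V(b,r)>0$.*

*Proof.* Identify a function $u$ with the vector $(u(t_i)/\sigma)_{i\le n}$, so that $d(\cdot,\cdot)$ is Euclidean distance. Move the origin to the midpoint of $a$ and $b$, and write $d=d(a,b)$. With $\phi$ the standard normal density on $\mathbb R^n$,

$$f_u(z)=\phi(z)e^{\langle z,u\rangle-\|u\|^2/2},\qquad f_af_b=\phi^2e^{-d^2/4}.$$

Let $\bar a$ and $\bar b$ be the means of $\Pi$ conditioned on the balls of radius $r$ about $a$ and $b$. On both balls $\|u\|\le d/2+r$. Restricting the integral defining $m$ to the first ball and applying Jensen's inequality gives

$$m(z)\ge V(a,r)\,\phi(z)\,e^{\langle z,\bar a\rangle-(d/2+r)^2/2},$$

and likewise for $b$. Take the geometric mean of these two bounds and put $v=(\bar a+\bar b)/2$. Then

$$\sqrt{V(a,r)V(b,r)}\,K(a,b)\le e^{-d^2/4+(d/2+r)^2/2}\int\phi(z)e^{-\langle z,v\rangle}\,dz .$$

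The integral equals $e^{\|v\|^2/2}$, and $\|v\|\le r$ because $a+b=0$. This gives (2). ∎

### 5.2. Proof of Theorem 3.1

Put $\rho^2=2n\bar\varepsilon_n^2$, so that $V(s_0,\rho)=\Pi(B_n)$. For any measurable $E$, the Cauchy–Schwarz inequality and (2) with $a=b=s_0$ give

$$\big[P_0\Pi(E\mid\mathcal D_n)\big]^2\le K(s_0,s_0)\int\Pi(E\mid z)^2\,m(z)\,dz\le\frac{e^{\rho^2}\,\Pi(E)}{\Pi(B_n)}, \tag{4}$$

where we used $\Pi(E\mid z)\le1$ and $\int\Pi(E\mid z)m(z)\,dz=\Pi(E)$. By (b), this proves the assertion about $F_n^c$.

Let $N_n$ be the covering number in (c), and put $r^2=Ln\max\{\varepsilon_n,\bar\varepsilon_n\}^2$. By (a) and (c), we can fix $L$ so large that the covering balls have $d$-diameter at most $r$ and, for large $n$,

$$N_ne^{\rho^2}/\Pi(B_n)\le e^{r^2/2}.$$

In particular, $r\ge\rho\to\infty$ and $V(s_0,r)\ge e^{-r^2}$.

Let $T=\{s:V(s,r)<e^{-r^2}\}$. A covering ball that meets $T$ lies within distance $r$ of a point of $T$, so its prior mass is less than $e^{-r^2}$. Hence $\Pi(T)\le\Pi(F_n^c)+N_ne^{-r^2}$, and (4) gives $P_0\Pi(T\mid\mathcal D_n)\to0$.

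On $E=\{s\notin T:d(s,s_0)>8r\}$, inequality (2) gives $K(s_0,s)\le e^{r^2}e^{r^2+4r^2-8r^2}=e^{-2r^2}$. By Fubini's theorem,

$$P_0\Pi(E\mid\mathcal D_n)=\int_EK(s_0,s)\,d\Pi(s)\le e^{-2r^2}\to0 .$$

The theorem follows with $M=8\sigma\sqrt L$. ∎

### 5.3. Proof of Theorem 3.2

We check (a)–(c) for the unnormalized prior $\Pi^*(\cdot\cap W_\kappa)$, with a constant multiple of $\bar\varepsilon_n$ in (a) and (b). For a constant $A\ge1$, let

$$J_n=A\bar k_n(\log n)^{1-\gamma},\qquad F_n=\{k_j\le J_n\text{ and }|\theta_j|^\alpha\le Ax_n\text{ for all }j\}.$$

The levels and coefficients in $F_n$ and in (A2) are bounded by a fixed power of $n$. By (A1), there is therefore a $D$ such that, for large $n$, moving such a coefficient vector by at most $n^{-D}$ moves its piece by at most $1/n$ in supremum norm. Also, the integers $\lfloor(n+1)\tau_j\rfloor$ determine which piece contains each design point.

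*Condition (a).* Let $U_n$ be the event that $p=p_0$ and, for all $j$,

$$\lfloor(n+1)\tau_j\rfloor=\lfloor(n+1)\tau_j^0\rfloor,\qquad k_j=\bar k_n,\qquad|\theta_j-\theta_{j,n}^0|\le n^{-D}.$$

The requirement on $(p,\tau)$ has probability $\gtrsim n^{-p_0}$, so (A3) and (A4) give $-\log\Pi^*(U_n)\lesssim\bar k_n\log n\asymp x_n$. On $U_n$,

$$\|s-s_0\|_n\le\sum_j(\|e_{j,n}\|_n+1/n)\lesssim\bar\varepsilon_n.$$

If $\kappa>0$, then (A2) and continuity of the $g_j^0$ show that the jumps of $s$ converge to those of $s_0$, uniformly on $U_n$. Thus $U_n\subset W_\kappa$ for large $n$, which is also trivially true if $\kappa=0$. This proves (a), and shows that $\Pi^*(W_\kappa)>0$.

*Condition (b).* By (A3) and (A4), for large $n$,

$$\Pi^*(F_n^c)\le\frac C\delta\Big(e^{-cJ_n(\log J_n)^\gamma}+J_ne^{-cAx_n}\Big)\le e^{-c'Ax_n},$$

where $c'>0$ does not depend on $A$. In view of (a), a sufficiently large $A$ gives (b).

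*Condition (c).* Label an element of $F_n$ by $p$, the $k_j$, the $\lfloor(n+1)\tau_j\rfloor$ and the coordinatewise integer parts $\lfloor n^D\theta_j\rfloor$. Two elements with the same label differ by at most $1/n\le\varepsilon_n$ at each design point. A label consists of $O(J_n)$ integers bounded by a fixed power of $n$. The logarithm of the number of labels is therefore $O(J_n\log n)=O(n\varepsilon_n^2)$.

Theorem 3.1 now gives the result, and also $P_0\Pi(F_n^c\mid\mathcal D_n)\to0$. ∎

### 5.4. Proof of Theorem 3.3

By Section 5.3, it suffices to prove the assertions, for large $n$, for every $s\in F_n\cap W_\kappa$ with $\|s-s_0\|_n\le M\varepsilon_n$. If $\kappa=p_0=0$ there is nothing to prove. Otherwise let $h=\kappa$ if $\kappa>0$, and let $h$ be the smallest true jump if $\kappa=0$. Put $M'=33M^2/h^2$ and $w=M'\varepsilon_n^2$. For large $n$, we have $2/n\le w<\delta/2$.

Suppose that one of $s,s_0$ has a jump of at least $h$ at $\tau$, while the other has no change-point in $[\tau-w,\tau+w]$. Then one of the one-sided limits of $s-s_0$ at $\tau$ has modulus at least $h/2$. By (A5), the bound $J_n\lesssim x_n$ and uniform continuity of the $g_j^0$, the function $s-s_0$ oscillates by at most $h/4$ on each of $(\tau-w,\tau)$ and $(\tau,\tau+w)$. This holds for large $n$, uniformly in $s$ and $\tau$.

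Thus $|s-s_0|\ge h/4$ on one of these intervals. It contains at least $nw-1\ge nw/2$ design points, so

$$\|s-s_0\|_n^2\ge h^2w/32>M^2\varepsilon_n^2, \tag{5}$$

a contradiction.

Every true change-point can therefore be matched to a change-point of $s$ within distance $w$. Since $2w<\delta$, the matching is strictly increasing, which proves (i). If $\kappa>0$, the same argument applies to every change-point of $s$ and gives $p\le p_0$. The matching must then pair $\tau_j^0$ with $\tau_j$, which proves (ii). ∎

**Remark 5.2.** Suppose that $\mathcal S$ is a Hölder ball, the true jumps are nonzero, and (A1)–(A4) hold with $\|e_{j,n}\|_\infty\to0$. Take $\kappa=1/\log n$. The true jumps eventually exceed $\kappa$, so Section 5.3 is unchanged, as is the proof of (i) with $h$ the smallest true jump. To obtain $p\le p_0$, use $h=1/\log n$ and $w=\varepsilon_n$. The oscillation is then bounded by a multiple of a positive power of $\varepsilon_n$, hence is $o(h)$, and (5) still holds. So (ii) holds for this prior too.

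### 5.5. Proof of Theorem 2.1

We may assume that $\mathcal S$ has a finite $(\delta\varepsilon/2)$-net, so that $R=1+\sup_{g\in\mathcal S}\|g\|_2$ is finite. Take such a net of minimal size $N$. Its elements have norm at most $R$.

By adding empty pieces, write each $s\in\mathcal S(\delta)$ with exactly $\ell=\lfloor1/\delta\rfloor$ pieces. Replace each $g_j$ by a nearest net element $u_j$. The errors have disjoint supports, so $s$ moves by at most $\sqrt\ell\,\delta\varepsilon/2\le\sqrt\delta\,\varepsilon/2$. Almost everywhere, the resulting function is

$$u_0+\sum_{j=1}^{\ell-1}(u_j-u_{j-1})\mathbf 1_{(\tau_j,1]}.$$

Moving $\tau_j$ to $\tau'$ changes the $j$th summand by a function of squared norm $|\Phi_j(\tau_j)-\Phi_j(\tau')|$, where

$$\Phi_j(t)=\int_0^t(u_j-u_{j-1})^2\in[0,4R^2].$$

Given the $u_j$, a set of at most $1+4R^2/\eta^2$ values of $\tau'$ therefore approximates each summand within $\eta$. Take $\eta=(1-\sqrt\delta)\varepsilon/(2\ell)$. This covers $\mathcal S(\delta)$ by at most $N^\ell(C'/\varepsilon^2)^{\ell-1}$ balls of radius $\varepsilon/2$, where $C'=C'(R,\delta)$. Doubling the radius allows the centres to be taken in $\mathcal S(\delta)$. Taking logarithms proves the theorem. ∎

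### 5.6. Proof of Proposition 4.1

Let $\mathcal S$ be the Lipschitz functions. Let $s_k(\cdot;\theta)$ interpolate the values $\theta$ linearly between the multiples of $2^{-\lfloor\log_2k\rfloor}$. Take independent standard Gaussian coefficients, shifted Poisson levels, $\delta=1/4$, $p$ uniform on $\{0,1\}$, and $\tau_1$ uniform on $[1/4,3/4]$. For $s_0(t)=|t-1/3|$ and $p_0=0$, assumptions (A1)–(A5) hold with $\beta=\gamma=\nu=1$ and $\alpha=2$.

When $\kappa=0$, Theorem 3.2 does not require nonzero jumps. It therefore also applies to the representation of $s_0$ by two affine pieces, for which (A2) holds with $\beta=2$. By Section 5.3, the posterior concentrates on

$$\max_jk_j\le J_n\lesssim n^{1/5},\qquad\|s-s_0\|_n^2\lesssim(\log n/n)^{4/5}. \tag{6}$$

If $p=0$ and $k_0\le J_n$, then $s$ is affine on $[1/3-u,1/3+u]$, where $u=1/(3J_n)$. On one half of this interval, $s-s_0$ is affine with slope of modulus at least one. Hence $|s-s_0|\ge u/4$ on an interval of length $u/4$. Since $nu\to\infty$, we obtain $\|s-s_0\|_n^2\gtrsim u^3\gtrsim n^{-3/5}$. For large $n$ this is incompatible with (6), so $P_0\Pi(p=0\mid\mathcal D_n)\to0$. ∎
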